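\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\At}{\mathcal{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Uniform Closure of Logistic Koopman Dictionaries on a Cube:\\
An Exact Product Formula and Sharp Growth Exponents in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite Koopman model needs a dictionary whose Lie derivatives nearly lie in its own span. Johnson, Balakrishnan and Yeung studied this closure property for State-Inclusive Logistic Lifting (SILL) dictionaries. They proved that, away from certain hyperplanes, a product of two ordered conjunctive logistic functions approaches a single one as the steepness grows. We replace this limit with an identity. Any finite product of conjunctive logistic functions of positive steepness equals, on all of $\R^m$, an average of conjunctive logistic functions. We use the identity to determine how the size of an approximately closed dictionary grows with the dimension $m$. Consider vector fields in the span of a SILL dictionary, with bounded positive steepness and bounded row sums of weights. Require closure error at most $\eps$ on $[-1,1]^m$, using a Koopman matrix with absolute row sums at most $\eps^{-\delta}$. For each $\delta>0$ with $1/\delta$ not an integer, and each sufficiently small fixed $\eps$, the worst-case optimal size of a SILL dictionary is $\Theta(m^{1+\lceil 1/\delta\rceil})$. The lower bound also covers products of arbitrary smooth monotone or unimodal factors with values in $[0,1]$.
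\end{abstract}

\section{Introduction}

The Koopman operator describes a nonlinear system through the linear evolution of functions of its state. Algorithms such as extended dynamic mode decomposition \cite{edmd} keep finitely many of these functions, called a dictionary. Differentiating the dictionary along the flow creates new functions. Appending those creates still more, so it is not clear how large an accurate model must be.

Johnson and Yeung \cite{jy} proposed SILL dictionaries, whose nonlinear entries are products of logistic functions, after similar shapes appeared in dictionaries learned by neural networks. They placed the centers on a mesh, whose size is exponential in the dimension. Our starting point is the later work of Johnson, Balakrishnan and Yeung \cite{part1}. Their Theorem~1 states that a product of two conjunctive logistic functions with ordered centers converges exponentially, as the steepness grows, to one of the two. The convergence is pointwise and excludes hyperplanes through the centers. They combine it with an estimate of expected errors to argue for uniform finite approximate closure. The approach is extended in \cite{hetero} to dictionaries that also contain radial basis functions.

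For other dictionaries there are general convergence theorems \cite{km}, rates for finite elements and polynomials \cite{zz,fassler}, and convergence results for random features \cite{random}. Truncated Carleman linearization of polynomial systems has explicit error bounds \cite{fp}, and analytic continuation has been used to address its divergence \cite{zhu}. Lower bounds on the number of basis functions needed to reproduce trajectories are studied in \cite{allen}. To our knowledge, this literature does not determine how the size of a uniformly closed logistic dictionary depends on the dimension.

We prove three theorems. Theorem~\ref{thm:product} is an exact product formula for positive steepness. It needs no ordering, no excluded set and no limit, and it implies Theorem~1 of \cite{part1}. Theorem~\ref{thm:upper} constructs SILL dictionaries of size polynomial in the dimension with any sufficiently small prescribed closure error on a cube. It applies to vector fields in a SILL span with bounded weights and bounded positive steepness. Theorem~\ref{thm:lower} is a lower bound. It shows that the degree of the polynomial is optimal, in the worst case, for the budgets on the Koopman matrix given in Corollary~\ref{cor:exponent}(a).

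Several of the tools are classical. In one variable, the product formula is a form of a known product rule for Stieltjes and complete Bernstein functions \cite[Ch.~7]{ssv}. Replacing an average by a sample follows Maurey and Barron \cite{barron} and, in the uniform norm, Girosi \cite{girosi}. Our graded dictionary is modeled on Carleman truncation. The prediction estimate uses a conformal change of time in the manner of Poincar\'e and Sundman \cite{sundman}.

Section~\ref{sec:problem} states the closure problem, and Section~\ref{sec:sill} fixes notation. Section~\ref{sec:step1} treats products, and Section~\ref{sec:step2} treats closure. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:conclusion} concludes. The theorems and lemmas are proved in the Appendix.

\section{The Koopman Generator Closure Problem}\label{sec:problem}

Let the measurements $y\in\R^m$ obey $\dot y=F(y)$. The Koopman generator acts on a differentiable function by the Lie derivative $\Lie g=F\cdot\nabla g$. We work on the cube $M=[-1,1]^m$.

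\subsection{Finite Closure}

\begin{definition}
For a dictionary $\psi=(\psi_1,\dots,\psi_N)^T$ and a matrix $K\in\R^{N\times N}$, the \emph{closure error} and the \emph{gain} are
\[
B(\psi,K)=\max_l\,\sup_{y\in M}\big|\Lie\psi_l(y)-(K\psi(y))_l\big|,
\qquad
\|K\|=\max_l\sum_j|K_{lj}|.
\]
\end{definition}

The number $B$ is the bounding constant in the uniform finite approximate closure of \cite{part1}, taken entrywise. A pointwise limit for products does not by itself make $B$ small.

\begin{example}
Let $m=1$ and $F(y)=\lambda(y)=1/(1+e^{-\alpha y})$. Then $\Lie\lambda=\alpha\lambda^2(1-\lambda)$. The linear model in Section~6 of \cite{part1} replaces this by $\alpha\lambda$. The error is $3\alpha/8$ at $y=0$, and is asymptotic to $\alpha$ at each $y>0$ as $\alpha\to\infty$. A small uniform error therefore requires a different construction.
\end{example}

\subsection{Problem Statement}

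The closure error has to be considered together with the gain. Suppose that $F$ is in the span of the dictionary. Multiply the nonlinear entries by a small number $t$, divide their weights in $F$ by $t$, and set their own rows of $K$ to zero. The closure error becomes $O(t)$, and the only cost is a gain of order $1/t$. We therefore ask for the least $N$ that allows both $B\le\eps$ and $\|K\|\le\kappa$.

\section{Notation and the SILL Dictionary}\label{sec:sill}

Write $\sigma(t)=1/(1+e^{-t})$ and $\lambda(t;\mu,\alpha)=\sigma(\alpha(t-\mu))$. A \emph{conjunctive logistic function} with center $\mu\in\R^m$ and steepness $\alpha\in(0,\infty)^m$ is
\[
\Lambda(y;\mu,\alpha)=\prod_{i=1}^m\lambda(y_i;\mu_i,\alpha_i).
\]
A \emph{SILL dictionary} is a list consisting of $1,y_1,\dots,y_m$ and finitely many conjunctive logistic functions. Its length is $N$.

As in \cite{part1}, the vector field lies in the span of some SILL dictionary. For $A,W\ge1$, let $\Fc_m(A,W)$ be the set of fields
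\[
F_i(y)=c_i+\sum_{k}a_{ik}y_k+\sum_{j}w_{ij}\Lambda(y;\mu_j,\alpha_j),
\qquad
|c_i|+\sum_k|a_{ik}|+\sum_j|w_{ij}|\le W,
\]
in which every steepness is at most $A$. The centers and the finite number of terms are unrestricted.

It is convenient to allow centers equal to $-\infty$, with $\lambda(t;-\infty,\alpha)=1$. We call the resulting products \emph{atoms}. The set $\At(\beta,S)$ consists of the atoms with all steepnesses equal to $\beta$ and at most $S$ finite centers. A \emph{mixture of mass at most $V$} is an integral of atoms against a signed measure, on their parameters, of total variation at most $V$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\section{Uniform Closure, Step 1: Exact Products}\label{sec:step1}

The first step is to express a product through conjunctive logistic functions. This can be done exactly if the steepnesses are allowed to add.

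\begin{theorem}\label{thm:product}
Let $\Pi(y)=\prod_{j=1}^r\Lambda(y;\mu_j,\alpha_j)$, with arbitrary centers and positive steepnesses. Let $\beta\in\R^m$ satisfy $\beta_i\ge\sum_j\alpha_{ji}$ for every $i$.
\begin{enumerate}
\item[(a)] There is a random vector $X\in\R^m$ with independent coordinates such that
\[
\Pi(y)=\E\,\Lambda(y;X,\beta)\qquad\text{for all }y\in\R^m.
\]
\item[(b)] For every $n\ge1$ there are $x_1,\dots,x_n\in\R^m$ such that
\[
\sup_{y\in\R^m}\Big|\Pi(y)-\frac1n\sum_{k=1}^n\Lambda(y;x_k,\beta)\Big|\le C\sqrt{m/n}.
\]
\item[(c)] Put $\mu_i^*=\max_j\mu_{ji}$ and $\underline\alpha=\min_{j,i}\alpha_{ji}$. Then $\Prob(|X_i-\mu_i^*|\ge u)\le2(r+1)e^{-\underline\alpha u}$ for all $u>0$.
\item[(d)] In any representation of $\Pi$ on $\R^m$ as a probability average of conjunctive logistic functions, the $i$th steepness is almost surely at least $\sum_j\alpha_{ji}$.
\end{enumerate}
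\end{theorem}

To recover Theorem~1 of \cite{part1}, suppose that $|y_i-\mu_i^*|\ge2u$ for all $i$. By (a) and (c), $\Pi(y)$ is within $O(mre^{-\underline\alpha u})$ of the indicator of $\{y\ge\mu^*\}$. So is any conjunctive logistic function with center $\mu^*$ and steepnesses at least $\underline\alpha$. Their difference thus tends to zero exponentially, whether or not the centers are ordered.

The mixture in (a) has mass exactly one. This matters in high dimension, since a constant loss in each coordinate would become exponential in $m$. Part (b) is a case of the following sampling lemma.

\begin{lemma}\label{lem:sample}
Let $f$ be a mixture of mass at most $V$ over a set of atoms with a common steepness vector. For every $n$, there is a linear combination of at most $2n$ of these atoms, with absolute coefficient sum at most $V$, that is within $CV\sqrt{m/n}$ of $f$ on $\R^m$. For a probability mixture, an equally weighted average of $n$ atoms suffices.
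\end{lemma}

\section{Uniform Closure, Step 2: Dictionaries of Polynomial Size}\label{sec:step2}

\subsection{Lie Derivatives as Mixtures}

A Lie derivative has one term for each coordinate on which the function depends. To avoid a factor $m$ in the mass, we first pass to atoms that depend on few coordinates.

\begin{lemma}\label{lem:sparse}
Let $\ell$ be an integer that is sufficiently large in terms of $A$, and put $b=\ell^2$. For every conjunctive logistic function $\Lambda$ with steepnesses at most $A$, there is a mixture $\tilde\Lambda$ over $\At(b,b)$, of mass at most one, with $|\Lambda-\tilde\Lambda|\le e^{-2\ell}$ on $[-2,2]^m$. For every $F\in\Fc_m(A,W)$, there are mixtures $\tilde F_i$ over $\At(b,b)$, of mass at most $9W$, with $|F_i-\tilde F_i|\le We^{-2\ell}$ on $M$.
\end{lemma}

\begin{lemma}\label{lem:lie}
With $\tilde F$ as above and $g\in\At(\beta,S)$, the function $\tilde F\cdot\nabla g$ is a mixture over $\At(\beta+2b,S+b)$ of mass at most $2WS(\beta+b)^2/b$.
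\end{lemma}

\subsection{Error of the Resulting Model}

We apply these lemmas repeatedly. Each dictionary function receives a number of children proportional to $m$, sampled from its Lie derivative. Each generation is smaller in amplitude than the one before, and the gain pays for the ratio. After $d$ generations the amplitudes are small enough to stop. The amplitudes are realized by nearly flat logistic factors, so the result is a SILL dictionary. Small dimensions are handled separately.

\begin{theorem}\label{thm:upper}
There are an absolute constant $C$ and numbers $\eps_0(A,W)>0$ with the following property. Let $0<\eps\le\eps_0$, let $L=\log(1/\eps)$, and let $d$ be an integer with $1\le d\le L$. Let $m\ge1$ and $F\in\Fc_m(A,W)$. Prescribe any $N_0\ge0$ conjunctive logistic functions with steepnesses at most $A$.
\begin{enumerate}
\item[(a)] There are a SILL dictionary $\psi$, which contains the prescribed functions and has steepnesses at most $L^C$, and a matrix $K$ such that
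\[
B(\psi,K)\le\eps,\qquad \|K\|\le L^C\eps^{-1/d},\qquad N\le e^{L^C}(m+N_0)\,m^d.
\]
\item[(b)] If $m\ge L^C$, the pair in (a) can be chosen with the following further property. Put $\gamma=4AW$. For every trajectory that stays in $M$ for all $t\ge0$, the $y_i$-entry $\hat y_i(t)$ of $e^{tK}\psi(y(0))$ satisfies
\[
|y_i(t)-\hat y_i(t)|\le\eps+2e^{\gamma t}(1-e^{-\gamma t})^{d+1}\qquad(t\ge0).
\]
\end{enumerate}
\end{theorem}

Prescribing the functions that appear in $F$ completes a given SILL dictionary to a uniformly closed one. With $N_0=0$, the size is $O(m^{d+1})$ however many terms $F$ has. The bound in (b) does not involve $m$, and it tends to zero on bounded time intervals as $\eps\to0$ and $d\to\infty$.

\section{Optimality of the Dictionary Size}\label{sec:lower}

A \emph{product dictionary} consists of $1,y_1,\dots,y_m$ and finitely many functions $\prod_i g_i(y_i)$, where each $g_i:[-1,1]\to[0,1]$ is $C^1$ and quasi-concave, that is, monotone or unimodal. This class contains SILL dictionaries with steepnesses of any size and sign. It also contains the mixed dictionaries of \cite{hetero} and products of Gaussians of height at most one.

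\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. For all integers $m,d\ge1$ and all $\kappa\ge1$, there is an $F\in\Fc_m(1,1)$ for which every product dictionary $\psi$ and matrix $K$ with
\[
B(\psi,K)\le C^{-d}\kappa^{1-d}\qquad\text{and}\qquad\|K\|\le\kappa
\]
satisfy $N\ge(C\kappa)^{-4d^2}m^{d+1}$.
\end{theorem}

Fix $A,W\ge1$. Let $N^*(m,\eps,\kappa)$ be the supremum, over $F\in\Fc_m(A,W)$, of the least size of a SILL dictionary that achieves $B\le\eps$ with $\|K\|\le\kappa$.

\begin{corollary}\label{cor:exponent}
The following hold for all $m\ge1$, with implied constants independent of $m$.
\begin{enumerate}
\item[(a)] Let $\delta>0$ with $1/\delta$ not an integer. If $\eps$ is sufficiently small in terms of $A,W,\delta$, then
\[
N^*(m,\eps,\eps^{-\delta})=\Theta\big(m^{1+\lceil1/\delta\rceil}\big).
\]
\item[(b)] There are positive absolute constants $q,c',C'$ such that, if $\eps$ is sufficiently small in terms of $A,W$ and $L=\log(1/\eps)$, then $N^*(m,\eps,L^q)$ is $\Omega(m^{c'L/\log L})$ and $O(m^{C'L/\log L})$.
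\end{enumerate}
\end{corollary}

\begin{proof}
Let $C\ge1$ serve in both theorems, and take $N_0=0$. For (a), put $d=\lceil1/\delta\rceil$. Then $1/d<\delta$ and $\delta(d-1)<1$. For small $\eps$ this gives $L^C\eps^{-1/d}\le\eps^{-\delta}$ and $\eps\le C^{-d}\eps^{\delta(d-1)}$, so both theorems apply with this $d$. For (b), put $q=2C$. Use $d=\lceil L/(C\log L)\rceil$ in Theorem~\ref{thm:upper} and $d=\lfloor L/\log(CL^q)\rfloor$ in Theorem~\ref{thm:lower}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Products of conjunctive logistic functions of positive steepness are exact averages of steeper ones. For fields in $\Fc_m(A,W)$, this gives uniform closure on a cube with a dictionary of size polynomial in $m$ at each fixed accuracy. In the range of Corollary~\ref{cor:exponent}(a), the optimal worst-case degree is $1+\lceil\log(1/\eps)/\log\kappa\rceil$. Adding radial basis functions of product form does not lower it.

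These are existence results for a known vector field. The factor $e^{L^C}$ is large, and we claim sharpness only in $m$. As in \cite{part1}, the closure error depends on the chosen dictionary and not only on its span. The lower bound does not cover general neural network dictionaries. Extending the upper bound to arbitrary patterns of negative steepness remains open.

\appendix

\section{Proofs for Step 1}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Consider first a probability mixture, with random center $X$ and steepness $\beta$. Let $Z_1,\dots,Z_m$ be independent with distribution function $\sigma$. Then
\[
\Lambda(y;x,\beta)=\Prob(x_i\le y_i-Z_i/\beta_i\text{ for all }i).
\]
Hence, for any centers $x_1,\dots,x_n$, the uniform error of their average is at most
\begin{equation}\label{eq:disc}
\sup_{z\in\R^m}\Big|\frac1n\sum_k\mathbf 1\{x_k\le z\}-\Prob(X\le z)\Big|.
\end{equation}
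The orthants $\{x\le z\}$ have VC dimension at most $m$. Indeed, given $m+1$ points, choose a maximizer of each coordinate. Any orthant containing the chosen points contains the others.

For a class of VC dimension at most $m$ and $n$ independent samples, the expected supremum of the difference between empirical and true probabilities is at most $C\sqrt{m/n}$ \cite[Theorem~8.3.23]{vershynin}. Some sample therefore makes \eqref{eq:disc} this small. For a signed mixture, treat the positive and negative parts separately.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
(a) By independence it suffices to treat one coordinate. Let $g(t)=\prod_j\lambda(t;\mu_j,\alpha_j)$ and $\beta\ge\sum_j\alpha_j$. If $r=1$ and $\beta=\alpha_1$, take $X=\mu_1$.

Otherwise every $\alpha_j<\beta$. Then $g$ is holomorphic and bounded on the strip $|\operatorname{Im}z|\le\pi/\beta$, and tends to zero uniformly as $\operatorname{Re}z\to-\infty$. For real $t$, integrate $g(z)/(1-e^{\beta(z-t)})$ around long rectangles filling the strip. The only pole is $z=t$, with residue $-g(t)/\beta$. The integrals over the vertical sides tend to zero. At $z=u\pm\mathrm i\pi/\beta$ we have $1/(1-e^{\beta(z-t)})=\lambda(t;u,\beta)$. Therefore
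\begin{equation}\label{eq:density}
g(t)=\int_\R\lambda(t;u,\beta)\,p(u)\,du,
\qquad
p(u)=\frac\beta\pi\operatorname{Im}g(u+\mathrm i\pi/\beta).
\end{equation}
On the upper edge, the $j$th factor of $g$ has argument in $(0,\pi\alpha_j/\beta)$. The sum of these arguments lies in $(0,\pi)$, so $p>0$. Letting $t\to\infty$ gives $\int p=1$ by monotone convergence.

(b) Apply Lemma~\ref{lem:sample}.

(c) In one coordinate, (a) gives $\Prob(X\le t)\le2g(t)$ and $\Prob(X\ge t)\le2(1-g(t))$. Now use $g(\mu^*-u)\le e^{-\underline\alpha u}$ and $1-g(\mu^*+u)\le re^{-\underline\alpha u}$.

(d) Suppose not. Then, for some $a<\sum_j\alpha_{ji}$, there is an event of positive probability on which the $i$th steepness is at most $a$ and all parameters are bounded. Fix the other coordinates and let $y_i\to-\infty$. The average is at least a positive multiple of $e^{ay_i}$, whereas $\Pi=O(e^{y_i\sum_j\alpha_{ji}})$. This is a contradiction.
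\end{proof}

Part (a) also applies to atoms: a coordinate in which all centers are $-\infty$ keeps the center $-\infty$. With $r=1$, it lets us raise the steepness of a mixture without increasing its mass or the number of finite centers. The density \eqref{eq:density} depends measurably on the parameters, so these representations can be substituted into other mixtures.

\section{Proofs for Step 2}

Let $g$ be an atom with steepnesses at most $\beta$. If $|\operatorname{Im}y_i|\le1/\beta$ for all $i$, each exponential in $g$ has nonnegative real part, so $|g(y)|\le1$. Cauchy's estimates then give, for real $y$ and $v$,
\begin{equation}\label{eq:cauchy}
|\partial_vg(y)|\le\beta|v|_\infty,\qquad|\partial_v^2g(y)|\le2\beta^2|v|_\infty^2.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Write $\Lambda=\prod_i\lambda_i(y_i)$, $q_i=1-\lambda_i(-3)$ and $s=\sum_iq_i$. The logarithmic derivative of $1-\lambda_i$ lies in $[-A,0]$. Hence $\Lambda\le\exp(-e^{-5A}s)$ on $[-2,2]^m$. If $s\ge2e^{5A}\ell$, take $\tilde\Lambda=0$.

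Otherwise, use Theorem~\ref{thm:product}(a) to write $\lambda_i(t)=\E\lambda(t;X_i,b)$ with independent $X_i$. Then $\Prob(X_i\ge-3)\le2q_i$. The number $Z$ of indices with $X_i\ge-3$ therefore satisfies $\E e^Z\le e^{4s}$, so $\Prob(Z>b)\le e^{4s-b}$.

Define $\tilde\Lambda$ by replacing every $X_i<-3$ with $-\infty$ and discarding the event $\{Z>b\}$. For $x<-3$ and $t\ge-2$,
\[
1-\lambda(t;x,b)\le e^{-b}e^{-b(-3-x)}\le2e^{-b}\big(1-\lambda(-3;x,b)\big).
\]
The replacements thus cost at most $2se^{-b}$ in expectation. The total error is at most $2se^{-b}+e^{4s-b}$, which is below $e^{-2\ell}$ for large $\ell$.

For the linear terms of $F$, direct integration gives
\[
\Big|\,t+3-\int_{-3}^3\lambda(t;u,b)\,du\,\Big|\le e^{-b}\qquad(|t|\le2).
\]
The constant $1$ is an atom, so each $y_k$ is within $e^{-b}$ of a mixture of mass at most $9$. Summing the terms of $F_i$ gives $\tilde F_i$.
\end{proof}

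\begin{proof}[Proof of Lemma~\ref{lem:lie}]
Put $\beta'=\beta+b$ and $\vartheta=\pi\beta/\beta'$. By \eqref{eq:density}, $\lambda(\cdot\,;0,\beta)=\lambda(\cdot\,;0,\beta')*p$, where
\[
p(u)=\frac{\beta'\sin\vartheta}{2\pi(\cosh\beta u+\cos\vartheta)}.
\]
This density is unimodal, so
\[
\|p'\|_1=2p(0)=\frac{\beta'}\pi\cot\frac{\pi b}{2\beta'}\le\frac{2\beta'^2}{\pi^2b}.
\]
Differentiating the convolution shows that $\partial_ig$ is a mixture of at most this mass. Its atoms depend on the same coordinates as $g$ and have steepnesses at most $\beta+b$. At most $S$ of the derivatives $\partial_ig$ are nonzero. Multiply by $\tilde F_i$ and apply Theorem~\ref{thm:product}(a) to each product of two atoms. The claim follows because $18/\pi^2<2$.
\end{proof}

In small dimensions we also need to lower a steepness slightly.

\begin{lemma}\label{lem:flatten}
Let $\ell\ge1$ and $0\le\delta\le1/\ell$. There is a real signed measure $\nu$ of total variation at most $1+C\delta\ell^{3/2}$ such that
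\[
\sup_{t\in\R}\Big|\sigma((1+\delta)t)-\int\sigma(t-u)\,d\nu(u)\Big|\le Ce^{-\ell}.
\]
\end{lemma}

\begin{proof}
The Fourier transform of $\sigma'$ is $\varphi(\xi)=\pi\xi/\sinh\pi\xi$. The first two derivatives of $\log\varphi$ are bounded on $\R$. Hence $R(\xi)=\varphi(\xi/(1+\delta))/\varphi(\xi)$ satisfies $|R-1|+|R'|\le C\delta\ell$ for $|\xi|\le2\ell$.

Take a smooth even cutoff $0\le\chi\le1$, equal to one on $[-\ell,\ell]$, supported in $[-2\ell,2\ell]$, and with $|\chi'|\le2$. Define the real function $k$ by $\hat k=(R-1)\chi$. Cauchy--Schwarz and Plancherel give $\|k\|_1\le C\|\hat k\|_{H^1}\le C\delta\ell^{3/2}$. Let $\nu$ be the unit mass at zero plus $k(u)\,du$.

The error vanishes at $-\infty$, and its derivative has Fourier transform $\varphi(R-1)(1-\chi)$. The error is therefore the inverse transform of $\varphi(R-1)(1-\chi)/(\mathrm i\xi)$. Its modulus is at most $C\int_\ell^\infty e^{-\pi\xi/2}d\xi\le Ce^{-\ell}$.
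\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Throughout, $L$ is sufficiently large in terms of $A$ and $W$. Set
\[
\ell=\lceil L^4\rceil,\qquad b=\ell^2,\qquad V=\ell^5,\qquad \At_k=\At\big((2k+1)b,(k+1)b\big).
\]
Call an error \emph{negligible} if it is at most $\ell^Ce^{-\ell}$ on $M$. Such an error is at most $e^{-4L^3}\le\eps$. Call $y_1,\dots,y_m$ and the prescribed functions \emph{roots}.

\smallskip\noindent\emph{One generation.}
Let $g\in\At_k$ with $k\le d$, or let $g$ be a root and $k=0$. We claim that, up to a negligible error,
\begin{equation}\label{eq:generation}
(\Lie+\gamma k)g\ \text{ is a mixture over }\At_{k+1}\text{ of mass at most }V.
\end{equation}
For $g\in\At_k$, replacing $F$ by $\tilde F$ is negligible by \eqref{eq:cauchy}. Apply Lemma~\ref{lem:lie} to $\tilde F\cdot\nabla g$, and raise the steepness of $\gamma kg$. The total mass is at most $8W(k+1)^3\ell^4+\gamma k\le V$. For $g=y_i$, raise the steepness of $\tilde F_i$.

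For a prescribed function $\Lambda$, use Taylor's formula with step $e^{-\ell}$, Lemma~\ref{lem:sparse} and \eqref{eq:cauchy}. They give $|\partial_v(\Lambda-\tilde\Lambda)|\le(2+2b^2)e^{-\ell}$ on $M$ whenever $|v|_\infty\le1$. Since $|F|_\infty\le W$ on $M$, the function $\Lie(\Lambda-\tilde\Lambda)$ is negligible. As $\tilde\Lambda$ is a mixture over $\At_0$ of mass at most one, \eqref{eq:generation} follows from the case of atoms.

\smallskip\noindent\emph{Part (a) for $m>\ell^3$.}
Put $n=m\lceil e^{2\ell}\rceil$ and $\rho=(\eps/2V)^{1/d}$. Build a forest with the roots at level $0$. For a node $g$ at level $k<d$, \eqref{eq:generation} and Lemma~\ref{lem:sample} provide at most $2n$ children $g'\in\At_{k+1}$ and coefficients $c_{gg'}$ such that
\[
\sum_{g'}|c_{gg'}|\le V\qquad\text{and}\qquad(\Lie+\gamma k)g-\sum_{g'}c_{gg'}g'\ \text{ is negligible}.
\]
Take as entries the constant $1$, with a zero row in $K$, and the function $\rho^kg$ for each node $g$ at level $k$. Set $K_{gg}=-\gamma k$, set $K_{gg'}=c_{gg'}/\rho$ for each child $g'$, and let all other entries be zero.

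The residuals below level $d$ are negligible. By \eqref{eq:cauchy}, those at level $d$ are at most
\[
\rho^d\big(W(2d+1)b+\gamma d\big)\le\rho^dV=\eps/2.
\]
Also $\|K\|\le\gamma d+2V^2\eps^{-1/d}$ and $N\le3(m+N_0)(2n)^d$. These bounds have the required form.

It remains to turn each $\rho^kg$ with $k\ge1$ into a conjunctive logistic function. Since $m>\ell^3\ge(d+1)b$, some coordinate $i$ of $g$ has center $-\infty$. In that coordinate, replace the constant $\rho^k$ by the logistic factor $\sigma(\eta y_i+\sigma^{-1}(\rho^k))$, with $\eta>0$. Replace the other infinite centers by $-1/\eta$. As $\eta\to0$, the new functions converge to the old ones in $C^1(M)$. The dictionary is finite and $K$ is fixed, so for small $\eta$ every residual changes by at most $e^{-\ell}$. The residuals are then still negligible below level $d$, and at most $\eps$ at level $d$.

\smallskip\noindent\emph{Part (a) for $m\le\ell^3$.}
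Put $\beta=\ell^7$. Let $\Gamma$ consist of $\lceil4e^\ell\rceil+1$ equally spaced points from $-2$ to $2$. Take as dictionary the constant, the roots, and all conjunctive logistic functions with steepnesses $\beta$ and center in $\Gamma^m$. Its size is at most $e^{L^C}(m+N_0)$.

By Lemma~\ref{lem:lie}, \eqref{eq:cauchy} and \eqref{eq:generation}, the Lie derivative of each entry is, up to a negligible error, a mixture of mass at most $\ell^C$ of atoms with steepnesses $\beta+2b$. Apply Lemma~\ref{lem:flatten}, with $\delta=2b/\beta=2\ell^{-5}$, to each nonconstant factor of these atoms. This lowers the steepness to $\beta$. It multiplies the mass by at most $(1+C\ell^{-7/2})^m\le2$. The error per atom is at most $(1+Ce^{-\ell})^m-1$, which is negligible.

Finally, move each center to a nearest point of $\Gamma$, sending $-\infty$ to $-2$. Each factor changes by at most $\beta e^{-\ell}$ on $[-1,1]$. The resulting coefficients form a matrix with $\|K\|\le2\ell^C$ and negligible closure error.

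\smallskip\noindent\emph{Part (b).}
Choose $C$ so that $L^C>\ell^3$, and use the forest model. Put $s=1-e^{-\gamma t}$.

We first expand the true trajectory. On the complex polydisc of radius $1/A$ about any point of $M$, the field $F$ is holomorphic and $|F|_\infty\le2W$. By Picard iteration, $y(t)$ extends holomorphically to the open neighborhood of $[0,\infty)$ of radius $1/(2AW)=2/\gamma$, with $|y_i|\le2$. The map $s\mapsto-\gamma^{-1}\log(1-s)$ sends the unit disc into this neighborhood, because $(\pi/2)^2+(\log2)^2<4$. Therefore
\begin{equation}\label{eq:series}
y_i(t)=\sum_{k\ge0}q_ks^k,\qquad|q_k|\le2.
\end{equation}

Next write $K=-\gamma D+U$, where $D$ is the diagonal matrix of levels. The $y_i$-row of $U^k$ is supported on level $k$. The functions $f_k(t)=s^k/(k!\gamma^k)$ satisfy $f_k'=f_{k-1}-\gamma kf_k$, with $f_{-1}=0$. Hence the $y_i$-row of $e^{tK}$ equals that of $\sum_{k\le d}f_k(t)U^k$. In particular,
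\[
P(s)=\hat y_i(t)-\sum_{k\le d}q_ks^k
\]
is a polynomial in $s$ of degree at most $d$.

We have $\sum_{k\le d}\|U\|^k\le(d+1)(V/\rho)^d\le e^{L^2}$. Duhamel's formula reads
\[
\psi(y(t))-e^{tK}\psi(y(0))=\int_0^te^{(t-u)K}(\Lie\psi-K\psi)(y(u))\,du.
\]
For $0\le s\le1/2$ we have $t\le s$, so the residual bounds give
\[
|y_i(t)-\hat y_i(t)|\le e^{L^2}\big(e^{-4L^3}+s^{d+1}\big).
\]
Put $s_0=e^{-2L^2}$, so that $e^{-4L^3}\le s_0^{d+1}$. With \eqref{eq:series}, this yields $|P|\le6e^{L^2}s_0^{d+1}$ on $[0,s_0]$.

By the extremal property of Chebyshev polynomials, a polynomial of degree at most $d$ that is bounded by one on $[-1,1]$ is bounded by $(2|x|)^d$ at real $x$ with $|x|\ge1$. Thus, on $[0,1]$,
\[
|P|\le(4/s_0)^d\cdot6e^{L^2}s_0^{d+1}\le6\cdot4^Le^{-L^2}\le\eps.
\]
The tail of \eqref{eq:series} is at most $2s^{d+1}/(1-s)$, and (b) follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

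We define tests that detect the dependence of a function on small sets of coordinates. Closure will force about $m^{d+1}$ tests to be passed by some dictionary entry. A single product can pass only a bounded number of them.

\subsection*{The vector field}

Let $n=\lfloor m/3\rfloor$. We may assume $n\ge1$, since otherwise the bound is trivial. Write $y=(z,x,x')$ with $z,x,x'\in\R^n$. Any leftover coordinates have velocity zero and are held at zero. Their factors are then constants in $[0,1]$, which we absorb into another factor. Put
\[
h(z)=\sigma(z)-\sigma(z-1)-\sigma(0)+\sigma(-1).
\]
Then $h(0)=h(1)=0$, $h>0$ on $(0,1)$, and $h'(0)>0$. Define $F^\circ$ by
\[
\dot x=\dot x'=0,\qquad \dot z_i=\frac{h(z_i)}{54n}\sum_{j=1}^n\tanh(x_j/2)\tanh(x_j'/2).
\]
Since $\tanh(t/2)=2\sigma(t)-1$, each component is a finite mixture over $\At(1,3)$ of mass at most $1/2$.

To make all centers finite, let $F=\varrho F^\circ$ with $\varrho=\prod_i\sigma(y_i+T)$. By partial fractions in $e^{-t}$,
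\[
\sigma(t-\mu)\sigma(t+T)=\frac{e^\mu\sigma(t-\mu)-e^{-T}\sigma(t+T)}{e^\mu-e^{-T}}.
\]
Hence $F\in\Fc_m(1,1)$ for large $T$. Put $\eps=C^{-d}\kappa^{1-d}$. All entries of a product dictionary are bounded by one on $M$. A pair $(\psi,K)$ with gain at most $\kappa$ and closure error at most $\eps$ for $F$ therefore has closure error at most
\[
\eps+(\kappa+\eps)\sup_M(1/\varrho-1)\le2\eps
\]
for $F^\circ$, if $T$ is large. This choice of $T$ does not depend on the pair. From now on $\Lie$ is the generator of $F^\circ$, and the closure error is at most $2\eps$.

\subsection*{The tests}

Let $\zeta:\R\to(0,1)$ solve $\zeta'=h(\zeta)/h'(0)$. Separating variables and translating time, we arrange that $\zeta(\tau)=e^\tau+O(e^{2\tau})$ for $\tau\le0$. Let $\Delta$ be the forward difference with step one. For $\tau\le-(d+1)$,
\[
\Delta^{d+1}\zeta(\tau)=(e-1)^{d+1}e^\tau+O\big((e^2+1)^{d+1}e^{2\tau}\big).
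\]
Take $-\tau$ to be a large absolute multiple of $d+1$. This gives $\sup|\Delta^{d+1}\zeta|\ge c_1^d$ for an absolute $c_1\in(0,1)$. Set
\[
c_2=\frac{h'(0)\tanh^2(1/2)}{54},\qquad
a_k=c_1^d\Big(\frac{c_2}{16\kappa}\Big)^k,\qquad
p=\lceil2^{2d+5}/a_d\rceil.
\]
Both $p$ and $1/a_d$ are at most $(C_1\kappa)^d$ for an absolute $C_1$. For large $C$, we also have
\begin{equation}\label{eq:small}
2^{d+2}\eps\le c_2a_{d-1}/8.
\end{equation}
If $n<dp^2$, then $m\le(C\kappa)^{2d}$ and the claimed lower bound is at most one. So assume $n\ge dp^2$.

Let $x,x'$ be independent and uniform on $\{\pm1\}^n$. For $P\subset\{1,\dots,n\}$, put
\[
\xi_j=x_jx_j',\qquad Q=\frac1n\sum_j\xi_j,\qquad \omega_P=\prod_{j\in P}(1+\xi_j)-1.
\]
The function $1+\omega_P$ is the probability density that conditions on $\xi_j=1$ for all $j\in P$. In particular, $\E|\omega_P|\le2$. For a tuple $\bP=(P_1,\dots,P_k)$ of disjoint sets, with $0\le k\le d$, put $\omega_\bP=\prod_r\omega_{P_r}$. We write $\bP J$ for the tuple with $J$ appended.

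Fix $i$. Set $z_i=\zeta(\tau)$, and let the other $z_r$ be uniform on $\{0,1\}$, independently of everything else. Define the seminorm
\[
[f]_{i,\bP}=\sup_\tau\big|\Delta^{d+1-k}\,\E[f\omega_\bP]\big|\le2^{d+1}\sup_M|f|.
\]
It vanishes on functions that do not depend on $z_i$. On the test points, every dictionary entry that depends on $z$ has the form $g=\phi(z)G(x,x')$. Here $\phi$ and $G$ are products of one-variable factors with values in $[0,1]$. This includes the entries $z_r$ themselves.

Write $\bar\phi(\tau)=\E\phi$. At the test points only $z_i$ can have nonzero velocity, so
\begin{equation}\label{eq:factor}
[g]_{i,\bP}=\sup|\Delta^{d+1-k}\bar\phi|\cdot\big|\E[G\omega_\bP]\big|,
\qquad
[\Lie g]_{i,\bP}=c_2\sup|\Delta^{d+1-k}\bar\phi'|\cdot\big|\E[GQ\omega_\bP]\big|.
\end{equation}

\subsection*{A product has few influential pairs}

Write $G=\prod_jG_j(x_j,x_j')$, and put $u_j=\E G_j$, $v_j=\E[G_j\xi_j]$ and $t_j=\sqrt{|v_j|}$. On $\{\pm1\}^2$ we have $G_j=(a+bx_j)(a'+b'x_j')$, with $|b|\le\min(a,1-a)$ and $|b'|\le\min(a',1-a')$. Thus $t_j\le1/2$, and Cauchy--Schwarz gives $\sqrt{u_j}+t_j\le1$. Consequently
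\begin{equation}\label{eq:uv}
u_j+|v_j|\le(1-t_j)^2+t_j^2\le1-t_j.
\end{equation}

For a set $I$ of at least $p$ indices, let $H_G(I)$ consist of $p$ indices in $I$ with the largest $t_j$. Write $H=H_G(I)$, $R=I\setminus H$ and $s=\sum_{j\in I}t_j$. Then $t_j\le s/p$ on $R$. Telescoping and \eqref{eq:uv} give
\begin{equation}\label{eq:light}
\prod_{H}(u_j+|v_j|)\,\Big|\prod_R(u_j+v_j)-\prod_Ru_j\Big|
\le\sum_{j\in R}t_j^2\prod_{r\in I\setminus\{j\}}(1-t_r)
\le\frac{2s^2e^{-s}}p\le\frac2p.
\end{equation}

Let $\bP$ consist of $k<d$ disjoint sets of size $p$, and let $I_\bP$ be the set of indices outside them. Expectations factor over disjoint sets of indices, and each $P_r$ contributes a factor of modulus at most two. Applying \eqref{eq:light} with $I=J$ gives
\begin{equation}\label{eq:shrink}
\big|\E[G\omega_\bP(\omega_J-\omega_{H_G(J)})]\big|\le2^{k+1}/p
\qquad(J\subset I_\bP,\ |J|\ge p).
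\end{equation}
Now let $J\subset I_\bP\setminus H_G(I_\bP)$. Applying \eqref{eq:light} with $I=J\cup H_G(I_\bP)$ gives
\begin{equation}\label{eq:avoid}
\big|\E[G\omega_\bP\omega_J]\big|\le2^{k+1}/p.
\end{equation}

Expand $\omega_\bP$ as a signed sum of $2^k$ probability densities, each a product of some of the $1+\omega_{P_r}$. Under each of them the $\xi_j$, $j\in I_\bP$, are independent fair signs. Hence $\E|Q|\le kp/n+n^{-1/2}\le2/p$. After the density is multiplied by $1+\omega_J$, the same bound holds for $\E\big|Q-|J|/n\big|$. Since $0\le G\le1$, it follows that $\E[GQ\omega_\bP\omega_J]$ is within $4\cdot2^k/p$ of $(|J|/n)\,\E[G\omega_\bP(1+\omega_J)]$. With \eqref{eq:avoid}, we obtain
\begin{equation}\label{eq:Q}
\Big|\E[GQ\omega_\bP\omega_J]-\frac{|J|}n\E[G\omega_\bP]\Big|\le\frac{6\cdot2^k}p\le2^{-d-3}a_d.
\end{equation}

\subsection*{Closure forces many tests to be passed}

Say that $(i,\bP)$, with $\bP$ a tuple of $k$ disjoint sets of size $p$, is \emph{passed} if some entry $g$ has $[g]_{i,\bP}\ge a_k$. The entry $z_i$ shows that $i$ with the empty tuple is passed.

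Suppose that $g=\phi G$ passes $(i,\bP)$ and $k<d$. By \eqref{eq:factor}, $|\E[G\omega_\bP]|\ge2^{-d-1}a_k$. Take any $J\subset I_\bP\setminus H_G(I_\bP)$ with $|J|\ge n/2$. Then \eqref{eq:Q} gives
\[
\big|\E[GQ\omega_\bP\omega_J]\big|\ge\tfrac14\big|\E[G\omega_\bP]\big|.
\]
By the mean value theorem, $\sup|\Delta^{d-k}\bar\phi'|\ge\sup|\Delta^{d+1-k}\bar\phi|$. Hence \eqref{eq:factor} yields $[\Lie g]_{i,\bP J}\ge c_2a_k/4$.

By \eqref{eq:small}, the residual in the row of $g$ has seminorm at most $c_2a_k/8$. Since $\|K\|\le\kappa$, some entry $\tilde g=\tilde\phi\tilde G$ satisfies
\[
[\tilde g]_{i,\bP J}\ge\frac{c_2a_k}{8\kappa}=2a_{k+1}.
\]
Let $P=H_{\tilde G}(J)$. By \eqref{eq:shrink}, replacing $J$ with $P$ lowers this seminorm by at most $2^{d-k}\cdot2^{k+1}/p\le a_{k+1}$. Thus $(i,\bP P)$ is passed, with $P\subset J$.

Start with $J=I_\bP\setminus H_G(I_\bP)$, which has at least $n-dp\ge3n/4$ elements. Remove the set $P$ just found, and repeat while $|J|\ge n/2$. This gives at least $n/(4p)$ pairwise disjoint sets $P$ for which $(i,\bP P)$ is passed. By induction, each $i$ has a tree of passed tests of depth $d$, in which siblings append disjoint sets. Its set $\mathcal T_i$ of leaves has at least $(n/4p)^d$ elements.

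\subsection*{Counting}

Fix an entry $g=\phi G$, with $\phi=\prod_r\phi_r(z_r)$. Write $\xi_S=\prod_{j\in S}\xi_j$. By \eqref{eq:uv},
\[
\sum_S\big|\E[G\xi_S]\big|=\prod_j(u_j+|v_j|)\le1.
\]
For a leaf $\bP$, the function $\omega_\bP$ is the sum of $\xi_S$ over the sets $S\subset\bigcup_rP_r$ that meet every $P_r$. Such a set has at most $dp$ elements, so it meets at most $dp$ of the sets appended at any one node. It therefore occurs for at most $(dp)^d$ leaves of $\mathcal T_i$. Hence
\[
\sum_{\bP\in\mathcal T_i}\big|\E[G\omega_\bP]\big|\le(dp)^d.
\]

Put $e_r=(\phi_r(0)+\phi_r(1))/2$. Quasi-concavity gives $2e_i-1\le\phi_i\le1$ on $[0,1]$. For the tests with index $i$, it follows that
\[
\sup|\Delta\bar\phi|\le2(1-e_i)\prod_{r\ne i}e_r.
\]
The sum of $(1-e_i)\prod_{r\ne i}e_r$ over $i$ is at most one, since it is the probability that exactly one of $n$ independent events occurs. By \eqref{eq:factor},
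\[
\sum_{i=1}^n\sum_{\bP\in\mathcal T_i}[g]_{i,\bP}\le2(dp)^d.
\]
Sum this over all entries. Every leaf is passed, so
\[
2(dp)^dN\ge a_d\,n\,(n/4p)^d.
\]
Finally, $n\ge m/5$, and both $p$ and $1/a_d$ are at most $(C_1\kappa)^d$. Therefore $N\ge(C\kappa)^{-4d^2}m^{d+1}$ for a large absolute $C$. \qed

\begin{thebibliography}{99}

\bibitem{barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39 (1993), 930--945.

\bibitem{random} A.~\v{C}ukarska, M.~Gollwitzer, V.~M. Li, V.~Fediukov, Z.~Monfared and F.~Dietrich. Data-driven random-feature approximation of Koopman generators of nonlinear continuous-time systems. arXiv:2610.39897.

\bibitem{fassler} D.~Fassler, R.~Morris, J.~Bramburger and S.~Brugiapaglia. Finite-data error bounds for approximating the Koopman operator: sampling measures, super-polynomial convergence and regularization. arXiv:2609.31817.

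\bibitem{fp} M.~Forets and A.~Pouly. Explicit error bounds for Carleman linearization. arXiv:1711.02552.

\bibitem{girosi} F.~Girosi. Approximation error bounds that use VC-bounds. \emph{Proc. International Conference on Artificial Neural Networks}, 1995.

\bibitem{part1} C.~A. Johnson, S.~Balakrishnan and E.~Yeung. Learning invariant subspaces of Koopman operators--Part 1: A methodology for demonstrating a dictionary's approximate subspace invariance. arXiv:2212.07358.

\bibitem{hetero} C.~A. Johnson, S.~Balakrishnan and E.~Yeung. Heterogeneous mixtures of dictionary functions to approximate subspace invariance in Koopman operators. arXiv:2206.13585. See also Part 2 of \cite{part1}, arXiv:2212.07365.

\bibitem{jy} C.~A. Johnson and E.~Yeung. A class of logistic functions for approximating state-inclusive Koopman operators. arXiv:1712.03132.

\bibitem{km} M.~Korda and I.~Mezi\'c. On convergence of extended dynamic mode decomposition to the Koopman operator. \emph{J. Nonlinear Sci.} 28 (2018), 687--710.

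\bibitem{allen} \emph{On the difficulty of linearizing the Allen--Cahn equation for quantum acceleration}. Preprint, arXiv:2612.42189.

\bibitem{ssv} R.~L. Schilling, R.~Song and Z.~Vondra\v{c}ek. \emph{Bernstein Functions: Theory and Applications}, 2nd ed. De Gruyter, 2012.

\bibitem{sundman} K.~F. Sundman. M\'emoire sur le probl\`eme des trois corps. \emph{Acta Math.} 36 (1913), 105--179.

\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{edmd} M.~O. Williams, I.~G. Kevrekidis and C.~W. Rowley. A data-driven approximation of the Koopman operator: extending dynamic mode decomposition. \emph{J. Nonlinear Sci.} 25 (2015), 1307--1346.

\bibitem{zz} C.~Zhang and E.~Zuazua. A quantitative analysis of Koopman operator methods for system identification and predictions. \emph{Comptes Rendus M\'ecanique} 351(S1) (2023), 721--751.

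\bibitem{zhu} M.~Zhu, H.~Higuchi, H.~Iwakiri, K.~Nakamura, N.~Sueishi, S.-Y. Tseng and S.~Tsutsui. Fixing divergence in Carleman linearization via analytical continuation. arXiv:2607.05873.

\end{thebibliography}

\end{document}
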